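\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\what}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\cov}{\mathrm{coverage}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dcal}{D_{\mathrm{cal}}}
\newcommand{\Drecal}{D_{\mathrm{recal}}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\cpgen}{\texttt{CP-Gen}}
\newcommand{\cprelax}{\texttt{CP-Relax}}
\newcommand{\collapse}{\mathsf{NP}\subseteq\mathsf{BPP}}
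\DeclareMathOperator{\tr}{tr}

\title{A Sharp Approximation Threshold for\\ Conformal Finetuning of a Linear Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most efficient prediction set in a function class can be learned by empirical risk minimization under a coverage constraint. This problem is non-convex, and in practice it is replaced by a differentiable surrogate that carries no efficiency guarantee. We study how much efficiency must be lost when the trainable part is a linear layer on arbitrary features.

For labels in $[0,1]$, consider intervals that extend a fixed base prediction on each side by a nonnegative linear function of the features. Let $v\le1$ be the least mean length of such an interval with coverage $1-\alpha$. We show that one linear program and one randomized conformal step give finite-sample coverage and expected length at most $v\ln(e/v)+o(1)$, for every distribution. We then prove a matching lower bound for polynomial-time learners whose output depends on the features through a constant number of linear forms: unless $\collapse$, none can guarantee a length below $\min\{v\ln(e/v),1-\alpha\}$ by any constant. The same reduction yields a dichotomy for general losses. For finitely many labels and actions, and regular losses of at most linear growth, such a learner can compete with the best linear layer exactly when the convex envelope of the loss can be rounded pointwise, again unless $\collapse$.
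\end{abstract}

\section{Introduction}

A prediction set should contain the true label with a prescribed probability, and it should be small. Conformal prediction \citep{vovk} secures the first property for any model. For the second, \citet{bai} proposed \cpgen, which minimizes the empirical size over a class of prediction sets subject to empirical coverage. They proved that, for classes of low capacity, the minimizer is approximately valid and nearly as efficient as the best member of the class.

Their guarantee concerns an exact solution of a non-convex problem. Their implementation replaces the coverage indicator by a hinge loss and restores validity by recalibration. They note that this may cost efficiency, and they list a better gradient-based implementation as future work. Two questions remain. Is there a tractable surrogate with a distribution-free efficiency guarantee? And is the loss from using a surrogate avoidable by some other algorithm?

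We answer these questions for the leading application in their paper, the finetuning of a last linear layer on frozen features. Our lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. They apply to learners of \emph{constant rank}, whose output is any randomized function of a constant number of linear forms in the features. This covers every way of training a linear layer with a fixed number of outputs and then conformalizing it. Our contributions are as follows.
\begin{itemize}[leftmargin=1em]
\item We give an algorithm, \cprelax, that relaxes the coverage loss from below and conformalizes a randomized score (Section~\ref{sec:alg}). It has finite-sample coverage. Suppose that labels lie in $[0,1]$ and that some \emph{anchored} linear interval, meaning one that always contains the base prediction, has coverage $1-\alpha$ and mean length $v\le1$. Then \cprelax{} solves one linear program and has expected length at most
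\[
v\ln(e/v)+o(1),
\]
with no assumption on the distribution (Section~\ref{sec:theory}). Against anchored intervals with miscoverage $\kappa\alpha$, $\kappa<1$, it loses at most the factor $\kappa^{-1}\ln\frac{1}{1-\kappa}$. Thus its $90\%$ interval is asymptotically at most $2\ln2\approx1.39$ times as long as the best $95\%$ interval in the class.

\item We prove that no polynomial-time learner of constant rank improves these bounds (Section~\ref{sec:hard}). This holds for the first bound whenever it is at most the trivial length $1-\alpha$, and for the factor whenever $\kappa\ge2\alpha$. If the benchmark is not anchored, such learners cannot beat the trivial length at all.

\item We prove a dichotomy for general losses (Section~\ref{sec:dichotomy}). For finitely many labels and actions, and under a regularity assumption, every distribution-free oracle inequality against linear layers that a polynomial-time learner of constant rank can attain is attained by minimizing one convex surrogate, the convex envelope of the benchmark loss.
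\end{itemize}

The lower bounds share one mechanism. A linear form may be very informative about the label and yet have the same conditional mean for every label. We show that, after a small perturbation, any such form can be hidden among the features so that it is hard to detect (Theorem~\ref{thm:hide}). Minimizing a loss over all distributions with a given mean produces its convex envelope, which is why the upper and lower bounds meet.

\subsection{Related work}

\paragraph{Optimizing the efficiency of prediction sets}
Guarantees for exact size minimization go back to \citet{scott}, and were developed for conformal prediction by \citet{yang}, \citet{bai} and \citet{lebars}. Gradient-based methods appear in the last two works and in \citet{stutz}, \citet{kiyani} and \citet{braun}. Polynomial-time guarantees for arbitrary distributions without covariates were obtained by \citet{gaoa} for unions of intervals and by \citet{gaob} for balls. The latter also prove hardness for proper learning. To our knowledge, no matching upper and lower bounds have been published for widths that depend linearly on arbitrary features. Our intervals are randomized; \citet{min} discuss the instability that randomization can introduce.

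\paragraph{Chance constraints and rounding}
A coverage constraint is a chance constraint, and the hinge loss is its classical conservative convex approximation \citep{nemirovski}. The closest antecedent of our algorithm is \citet{xie}. For chance-constrained covering problems, they scale the solution of a convex relaxation of the kind we use, which gives the factor $1/(1-\kappa)$ in our notation. They also prove an inapproximability result for chance-constrained programs. Choosing the scale at random is a standard rounding device \citep{shmoys,williamson}. Our upper bound combines these two ideas with conformal calibration, and its proof is short. Our main contribution is that the resulting curve is optimal, and that this reflects a general principle.

\paragraph{Hardness of learning and optimality of relaxations}
Our reduction starts from Smooth Label Cover \citep{khot,grsw,briet}. It uses folding over a subspace and moment matching, as in the hardness results for halfspaces of \citet{khotsaket} and \citet{fgrw}. Our result for unanchored intervals is close in spirit to the hardness of noisy real linear equations \citep{gr}. \citet{bendavid} showed that the hinge loss is essentially optimal among convex surrogates for margin classification, whereas we compare a surrogate with all polynomial-time learners of constant rank. The form of our dichotomy follows \citet{raghavendra}, who converted integrality gaps for constraint satisfaction into hardness under the Unique Games Conjecture. We do not need that conjecture.

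\section{Preliminaries}

\paragraph{Coverage and efficiency}
We observe i.i.d.\ examples from a distribution $P$ of $(X,Y)$, with $Y\in\mc Y\subset\R^p$. For a possibly randomized prediction set $C$, write
\[
L_\cov(C)=\P(Y\notin C(X)),\qquad L_\eff(C)=\E\,\ell_\eff(C(X)),
\]
where the efficiency loss $\ell_\eff\ge0$ is normalized by $\ell_\eff(\mc Y)=1$. Returning $\mc Y$ with probability $1-\alpha$ and the empty set otherwise is always valid, so $1-\alpha$ is the trivial length. Hats on losses denote empirical averages, and $|\cdot|$ is the Euclidean norm. All sets and suprema are assumed measurable.

\paragraph{Anchored classes}
Fix a base predictor $f$. A class $\{C_\theta\}_{\theta\in\Theta}$ is \emph{anchored} if each $C_\theta(x)\subset\R^p$ is closed, contains $f(x)$, and is star-shaped about $f(x)$. For $t\ge1$, let $t\circ C_\theta(x)=f(x)+t\,(C_\theta(x)-f(x))$. We assume that, for some $d\ge1$,
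\[
\ell_\eff(t\circ C_\theta(x))\le t^d\,\ell_\eff(C_\theta(x)).
\]
Each input $x$ comes with a set $\Theta(x)\subset\Theta$ of admissible parameters. The benchmark at level $\beta$ is
\[
\OPT_\beta=\inf\big\{L_\eff(C_\theta):\ \theta\in\Theta(X)\text{ a.s.},\ L_\cov(C_\theta)\le\beta\big\}.
\]
Our main example is the \emph{anchored linear class}. Here $x\in\R^K$ is the feature vector, $\mc Y=[0,1]$, and
\begin{equation}\label{eq:linear}
C_\theta(x)=\big[f(x)-[\theta_\lo^\top x]_+,\ f(x)+[\theta_\hi^\top x]_+\big],\qquad
\Theta(x)=\{\theta\in\R^{2K}:\theta_\lo^\top x\ge0,\ \theta_\hi^\top x\ge0\}.
\end{equation}
The efficiency loss is the length, so $d=1$. Note that the benchmark must have nonnegative widths almost surely, and that its length is measured without clipping to $[0,1]$.

\paragraph{Learners of constant rank}
A learner has \emph{rank} $q$ if, once its training data and random bits are fixed, its prediction at $x$ is $\Gamma(Ax)$ for some matrix $A\in\R^{q\times K}$ and some map $\Gamma$. The values of $\Gamma$ may be arbitrary sets. Examples include \cpgen{} on a linear layer, conformalized linear quantile regression, networks of any depth whose first layer has $q$ units, and random mixtures of any number of these.

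The data are real numbers. In lower bounds, \emph{polynomial time} means that the learner reads $\mathrm{poly}(K)$ digits of $\mathrm{poly}(K)$ examples, computes a rational $A$, and decides whether $y\in\Gamma(Ax)$ from the leading digits of $(Ax,y)$, all in time $\mathrm{poly}(K)$. We analyze our own algorithms in exact arithmetic.

\section{Conformal prediction with a convex relaxation}

\subsection{Algorithm}\label{sec:alg}

We first explain why the usual hinge loss has no approximation guarantee. Let $\beta\le\alpha<1/2$ and $f=0$. With probability $1-\beta$ let $(X,Y)=(e_1,0)$, and otherwise let $X=e_2$ and $Y=\pm L$ with a random sign. Then $\OPT_\beta=0$. The surrogate constraint of \citet[Section 4]{bai} is $\E[1-s]_+\le\alpha$, where $s=\min\{Y-\mathrm{lo},\mathrm{hi}-Y\}$ for the interval $[\mathrm{lo},\mathrm{hi}]$. It forces a half-width of at least $L+1-\alpha/\beta$ at $e_2$, while a shortest feasible interval has half-width at most $1$ at $e_1$. Recalibration adds a common amount to both half-widths, and validity requires this amount to be at least $-1$. The final mean length is therefore at least $2(\beta L-\alpha)$, even with unlimited data.

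The hinge loss lies above the coverage loss, so it charges heavily for labels that the best interval simply gives up on. Since a conformal step will restore validity in any case, we can instead use a surrogate that lies below. Define the \emph{reach} and the \emph{relaxed coverage loss} by
\[
\rho_\theta(x,y)=\max\{a\in[0,1]:f(x)+a(y-f(x))\in C_\theta(x)\},\qquad \ell_\rel(\theta;x,y)=1-\rho_\theta(x,y).
\]
Then $0\le\ell_\rel\le\indic{y\notin C_\theta(x)}$. Write $L_\rel(\theta)$ for its mean. For the class \eqref{eq:linear}, with $\theta\in\Theta(x)$ and $y>f(x)$,
\begin{equation}\label{eq:hinge}
\ell_\rel(\theta;x,y)=\Big[1-\frac{\theta_\hi^\top x}{y-f(x)}\Big]_+,
\end{equation}
and similarly for $y<f(x)$. This is a hinge loss in which each example is scaled by its own residual.

\begin{algorithm}[t]
\caption{Conformal Prediction with a Convex Relaxation (\cprelax)}\label{alg}
\begin{algorithmic}[1]
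\REQUIRE Anchored class; levels $0<\beta\le\alpha<1$; $\eps_0\ge0$; datasets $\Dcal,\Drecal$, each of size $n$.
\STATE On $\Dcal$, compute a solution $\what\theta$ of the following problem (any $\what\theta$ if it is infeasible):
\begin{equation}\label{eq:program}
\text{minimize }\ \what L_\eff(C_\theta)\quad\text{subject to}\quad \what L_\rel(\theta)\le\beta+\eps_0,\quad \theta\in\textstyle\bigcap_{i}\Theta(x_i).
\end{equation}
\STATE On $\Drecal$, form the scores $\ell_\rel(\what\theta;x_i,y_i)/\xi_i$ with independent $\xi_i\sim\mathrm{Unif}(0,1)$. Let $\what t$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest score, or $\infty$ if this index exceeds $n$.
\ENSURE At a test input $x$, draw $\xi\sim\mathrm{Unif}(0,1)$ and return $\what C(x)=(1-\what t\xi)^{-1}\circ C_{\what\theta}(x)$. Return $\mc Y$ instead if $\what t\xi\ge1$ or if this set has efficiency loss above $1$.
\end{algorithmic}
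\end{algorithm}

Algorithm~\ref{alg} trains with this loss and then dilates the learned set by a random factor. We assume that the minimum in \eqref{eq:program} is attained whenever the problem is feasible. For the class \eqref{eq:linear}, it is a linear program. It is convex whenever the reach is concave and the efficiency loss is convex on convex sets $\Theta(x)$. This includes boxes with linear half-widths under the mean side length, and balls with linear radius under the volume.

\subsection{Theory}\label{sec:theory}

Let $\kappa=\beta/\alpha\in(0,1]$ and define
\[
\Psi_{\kappa,d}(v)=\frac1\kappa\int_0^\kappa\min\Big\{1,\frac{v}{(1-s)^d}\Big\}\,ds,\qquad\Psi_\kappa=\Psi_{\kappa,1}.
\]
In particular,
\begin{equation}\label{eq:psi}
\Psi_1(v)=v\ln\frac ev\quad(v\le1),\qquad
\Psi_\kappa(v)\le\frac v\kappa\ln\frac1{1-\kappa}\quad(\kappa<1),
\end{equation}
with equality in the second formula when $v\le1-\kappa$. As in \citet{bai}, we state the general guarantee through two uniform deviations on $\Dcal$:
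\[
\eps_\rel=\sup_{\theta\in\Theta}\big|\what L_\rel(\theta)-L_\rel(\theta)\big|,\qquad
\eps_\eff=\sup_{\theta\in\Theta}\big|(\what\E-\E)\min\{1,\ell_\eff(C_\theta(X))\}\big|.
\]

\begin{theorem}[Coverage and efficiency of \cprelax]\label{thm:upper}
For any anchored class, any $P$ and any $n\ge3$, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item (Valid coverage) $\P(Y\in\what C(X))\ge1-\alpha$.
\item (Efficiency)
\[
\E L_\eff(\what C)\le\Psi_{\kappa,d}(\OPT_\beta+\E\eps_\eff)+\frac{2\eps_0}{\beta}+\frac2\alpha\sqrt{\frac{\ln n}{n}}+\P(\eps_\rel>\eps_0).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Anchored linear class]\label{cor:linear}
There are absolute constants $c_0,c_1$ such that, for the class \eqref{eq:linear} with $\eps_0=c_0\sqrt{(K+\ln n)/n}$, every distribution on $\R^K\times[0,1]$ and every $n\ge3$,
\[
\E L_\eff(\what C)\le\Psi_\kappa(\OPT_\beta)+\frac{c_1\ln n}{\beta}\sqrt{\frac Kn}.
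\]
\end{corollary}

The proofs are in Appendix~\ref{app:upper}. The corollary needs no bound on the features or the parameters, and no density assumption.

\subsection{A matching computational lower bound}\label{sec:hard}

With unlimited computation, \cpgen{} approaches the benchmark length with vanishing excess miscoverage, at least for bounded features and parameters \citep[Section 3.2]{bai}. The gap between $v$ and $\Psi_\kappa(v)$ might therefore seem to be an artifact of our relaxation. The next theorem shows that every efficient learner of constant rank incurs it.

\begin{theorem}[Sharp approximation threshold]\label{thm:lower}
Fix an integer $q$ and rationals $0<\beta\le\alpha<1$ and $v,\eps\in(0,1)$. Let $\kappa=\beta/\alpha$, and measure length by Lebesgue measure. Unless $\collapse$, no polynomial-time learner of rank $q$ has either of the following guarantees.
\begin{enumerate}[label=(\alph*)]
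\item (Anchored class) Expected miscoverage at most $\alpha(1+\eps/4)$ and expected length at most $\Psi_\kappa(v)-\eps$, whenever the class \eqref{eq:linear} with $f=0$ has $\OPT_\beta\le v$. Here we assume that
\begin{equation}\label{eq:range}
\alpha\le1-\Psi_\kappa(v)/M,\qquad M=\min\{1,v/(1-\kappa)\}\quad(M=1\text{ if }\kappa=1).
\end{equation}
\item (Unanchored class) Expected miscoverage at most $\alpha(1+\eps/4)$ and expected length at most $1-\alpha-\eps$, whenever some interval $[\theta_\lo^\top x,\theta_\hi^\top x]$ has miscoverage at most $\beta$ and mean length at most $v$.
\end{enumerate}
Both statements hold for labels in $[0,1]$, with $|X|=O(1)$ and benchmark parameters of norm $O(\sqrt K)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We spell out the two main cases of part (a).

\paragraph{Equal coverage levels}
For $\beta=\alpha$, condition \eqref{eq:range} reads $v\ln(e/v)\le1-\alpha$. If it fails, we may apply the theorem with a smaller $v$. Together with Corollary~\ref{cor:linear} and the trivial predictor, this shows that the threshold for polynomial-time learners of constant rank is
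\[
\min\{v\ln(e/v),\,1-\alpha\}.
\]
In particular, none of them achieves a constant approximation factor.

\paragraph{A stricter benchmark}
For $\beta<\alpha$ and $v\le1-\kappa$, expanding \eqref{eq:psi} gives
\[
1-\frac{\Psi_\kappa(v)}M=\sum_{j\ge1}\frac{\kappa^j}{j(j+1)}\ge\frac\kappa2.
\]
Hence the factor $\frac\alpha\beta\ln\frac{\alpha}{\alpha-\beta}$ is optimal for these learners whenever $2\alpha^2\le\beta<\alpha$.

\section{Optimal convex surrogates for general losses}\label{sec:dichotomy}

For $y>0$, the function $u\mapsto[1-u/y]_+$ in \eqref{eq:hinge} is the largest convex function on $[0,\infty)$ below $\indic{y>u}$. We now show that the convex envelope is the right surrogate far beyond intervals.

Let $\mc Y$ be a finite label set and $\mc A$ a finite set of actions, such as all subsets of $\mc Y$. The learner pays a rational cost $c(a,y)$ for action $a$. The benchmark is a linear layer $x\mapsto Hx$ with values in $\mc U$, where $\mc U=\R^m$ or $\mc U=[0,\infty)^m$, and it pays $\ell(Hx,y)\ge0$. For example, $c$ can be the size of a set plus a multiple of its miscoverage, and $\ell$ can be the same two terms for a parametrized set, each multiplied by a desired approximation factor. The \emph{convex envelope} of $\ell$ is
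\[
\breve\ell(u,y)=\inf\{\E\,\ell(U,y):\ U\text{ is finitely supported in }\mc U,\ \E U=u\}.
\]

\begin{assumption}[Regular benchmark loss]\label{ass}
For each $y$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\ell(u,y)=O(1+|u|)$.
\item For every $u\in\mc U$ and $\eta>0$, some open ball in $\mc U$ lies within distance $\eta$ of $u$ and has $\ell(\cdot,y)\le\ell(u,y)+\eta$ throughout.
\item $\breve\ell(\cdot,y)$ is Lipschitz and computable in polynomial time.
\end{enumerate}
\end{assumption}

Condition (ii) allows the jump of a coverage indicator, since a closed interval can be enlarged slightly. We say that $(c,\ell)$ is \emph{attainable with rank $q$} if, for every $\eps>0$, some learner of rank $q$ runs in time $\mathrm{poly}(K,B)$ and satisfies
\[
\E\,c(\what a(X),Y)\le\inf\big\{\E\,\ell(HX,Y):\ H\in\R^{m\times K},\ \|H\|_F\le B,\ HX\in\mc U\text{ a.s.}\big\}+\eps
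\]
for every distribution with $|X|\le B$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Under Assumption~\ref{ass}, consider the following condition:
\begin{equation}\label{eq:round}
\text{for every $u\in\mc U$, some random action $a$ has }\ \E\,c(a,y)\le\breve\ell(u,y)\ \text{ for all }y\in\mc Y.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:round} holds, then $(c,\ell)$ is attainable with rank $m$, by minimizing the empirical mean of $\breve\ell$.
\item If \eqref{eq:round} fails, then $(c,\ell)$ is not attainable with any constant rank, unless $\collapse$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dichotomy}. Condition \eqref{eq:round} involves neither the features nor the distribution, so it reduces a question about algorithms to a calculation in $m$ dimensions. It also explains the role of anchoring. On all of $\R^m$, a bounded loss has a constant envelope, so \eqref{eq:round} can hold only if a rule that ignores the features already meets the benchmark. Nonnegative widths keep the envelope of the coverage loss from being constant.

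Theorems~\ref{thm:lower} and~\ref{thm:dichotomy}(b) follow from one reduction, which we prove in Appendix~\ref{app:hide}.

\begin{theorem}[Hiding a linear predictor]\label{thm:hide}
Let $(Y,U)$ be an efficiently samplable pair with $U\in\R^m$ bounded, such that $\E[U\mid Y]$ and $\E[UU^\top\mid Y]$ do not depend on $Y$. Fix an integer $q$ and $\sigma,\delta>0$. There is a polynomial-time map from instances of an NP-hard promise problem to samplers of a pair $(X,Y)$, with $X\in\R^K$, $|X|=O(1)$ and the given law of $Y$, such that:
\begin{enumerate}[label=(\alph*)]
\item For a YES instance, there are a matrix $H$ with $\|H\|_F\le\sqrt K$ and a coupling with $(Y,U)$ under which $\|HX-U\|_\infty\le\sigma$ almost surely.
\item For a NO instance and every $A\in\R^{q\times K}$, the law of $(AX,Y)$ is within total variation distance $\delta$ of the product of its marginals.
\end{enumerate}
\end{theorem}

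For losses of linear growth, the condition on second moments costs almost nothing, because rare large values of $U$ can enforce it (Lemma~\ref{lem:repair}). Only the condition on means is binding.

\section{Conclusion}

We identified the length that polynomial-time learners of constant rank can guarantee against anchored linear intervals, and showed that a rescaled hinge loss with randomized conformalization attains it. For regular losses on finitely many labels and actions, the convex envelope is optimal in the same sense. These are worst-case statements about marginal coverage and mean size, and they do not predict which surrogate performs best on a particular dataset. Two questions remain open: whether predictors of unbounded rank can do better, and whether $\Psi_{\kappa,d}$ is optimal for volume in dimension $d\ge2$.

\appendix

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:linear}}\label{app:upper}

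\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) For $s\in[0,1)$, star-shapedness gives
\[
y\in(1-s)^{-1}\circ C_\theta(x)\iff\rho_\theta(x,y)\ge1-s\iff\ell_\rel(\theta;x,y)\le s.
\]
Thus $Y\in\what C(X)$ whenever the test score $S=\ell_\rel(\what\theta;X,Y)/\xi$ is at most $\what t$. Given $\Dcal$, the test score and the $n$ recalibration scores are exchangeable. Hence $\P(S\le\what t)\ge1-\alpha$.

(b) Let $\eps_1=\sqrt{\ln n/(2n)}+1/n$. For $n\ge3$ we have $\eps_1+1/n\le2\sqrt{\ln n/n}$. The claim is trivial if $\eps_1\ge\alpha$ or $\OPT_\beta=\infty$, so assume neither holds. Fix any $\theta^\star$ that is feasible in the definition of $\OPT_\beta$.

Condition on a dataset $\Dcal$ with $\eps_\rel\le\eps_0$. Since $L_\rel(\theta^\star)\le L_\cov(C_{\theta^\star})\le\beta$, the parameter $\theta^\star$ is almost surely feasible in \eqref{eq:program}. Therefore
\begin{equation}\label{eq:trained}
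L_\rel(\what\theta)\le\beta+2\eps_0,\qquad
\E_X\min\{1,\ell_\eff(C_{\what\theta}(X))\}\le V:=\what L_\eff(C_{\theta^\star})+\eps_\eff.
\end{equation}
Put $\kappa'=(\beta+2\eps_0)/(\alpha-\eps_1)\ge\kappa$. As $\xi$ is uniform,
\[
\P(S>\kappa'\mid\Dcal)\le L_\rel(\what\theta)/\kappa'\le\alpha-\eps_1.
\]
By Hoeffding's inequality, with probability at least $1-1/n$, at most $\alpha n-1$ recalibration scores exceed $\kappa'$. In that case at least $(1-\alpha)(n+1)$ of them are at most $\kappa'$, so $\what t\le\kappa'$.

Define $g(v,s)=\min\{1,v(1-s)^{-d}\}$ for $s<1$ and $g(v,s)=1$ for $s\ge1$. This function is concave in $v$ and non-decreasing in both arguments. The output satisfies
\[
\ell_\eff(\what C(x))\le g\big(\min\{1,\ell_\eff(C_{\what\theta}(x))\},\ \what t\xi\big).
\]
When $\what t\le\kappa'$, Jensen's inequality over $X$ and \eqref{eq:trained} give
\[
L_\eff(\what C)\le\frac1{\kappa'}\int_0^{\kappa'}g(V,s)\,ds
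\le\Psi_{\kappa,d}(V)+1-\frac\kappa{\kappa'}
\le\Psi_{\kappa,d}(V)+\frac{2\eps_0}\beta+\frac{\eps_1}\alpha.
\]
The two exceptional events have total probability at most $\P(\eps_\rel>\eps_0)+1/n$, and the loss is at most $1$ on them. Finally, $\Psi_{\kappa,d}$ is concave and continuous, and $\E V=L_\eff(C_{\theta^\star})+\E\eps_\eff$. Taking expectations and then the infimum over $\theta^\star$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Write $r=y-f(x)$. For $s\in[0,1)$, the event $\ell_\rel(\theta;x,y)>s$ is
\[
\theta_\hi^\top x\,\indic{r>0}+\theta_\lo^\top x\,\indic{r<0}<(1-s)|r|,
\]
which is a halfspace in a fixed feature map of dimension $2K+1$. Since $[a]_++[b]_+=\max\{0,a,b,a+b\}$, the event $\ell_\eff(C_\theta(x))>s$ is a union of three halfspaces. As $(\theta,s)$ varies, both families have VC dimension $O(K)$.

The expected uniform deviation over such a family is $O(\sqrt{K/n})$ \citep[Theorem 8.3.23]{vershynin}. Integrating over $s$ bounds $\E\eps_\rel$ and $\E\eps_\eff$ by $O(\sqrt{K/n})$. McDiarmid's inequality then gives $\P(\eps_\rel>\eps_0)\le1/n$ for a large enough $c_0$. Finally, $\Psi_\kappa$ is subadditive and at most $\Psi_1$, so
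\[
\Psi_\kappa(\OPT_\beta+\E\eps_\eff)\le\Psi_\kappa(\OPT_\beta)+O\big(\sqrt{K/n}\,\ln n\big).
\]
The result follows from Theorem~\ref{thm:upper}(b).
\end{proof}

\section{Proof of Theorem~\ref{thm:hide}}\label{app:hide}

\subsection{Smooth Label Cover}

An instance consists of a regular graph $(\mc V,\mc E)$ and a map $\pi_{e,w}:[N]\to[k]$ for each edge $e$ and each endpoint $w$ of $e$. An assignment $i:\mc V\to[N]$ satisfies $e=\{w,w'\}$ if $\pi_{e,w}(i(w))=\pi_{e,w'}(i(w'))$. We use the following known result.

\begin{theorem}[{\citealp{grsw}; see also \citealp{briet}}]\label{thm:slc}
For all $\zeta,\gamma>0$ there are integers $N=N(\zeta,\gamma)$, $k=k(\zeta,\gamma)$ and $D=D(\zeta)$ for which it is NP-hard to distinguish instances where some assignment satisfies all edges (YES) from instances where every assignment satisfies at most a $\zeta$ fraction (NO). This holds for instances in which
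\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item every preimage $\pi_{e,w}^{-1}(j)$ has at most $D$ elements, and
\item for every vertex $w$ and all $i\ne i'$, a uniformly random edge $e$ at $w$ has $\pi_{e,w}(i)=\pi_{e,w}(i')$ with probability at most $\gamma$.
\end{enumerate}
\end{theorem}

It is important that $D$ does not depend on $\gamma$.

\subsection{Smoothing by bounded noise}

Call a random vector \emph{standard noise} if its coordinates are independent and each is the sum of three independent variables with density $\cos^2(\pi s/2)$ on $[-1,1]$. Its coordinates lie in $[-3,3]$.

\begin{lemma}\label{lem:smooth}
Let $G$ be standard noise, $\Lambda$ a matrix, $\sigma_0>0$, and $F$ a measurable function with values in $[0,1]$. Then $\bar F(z)=\E F(\Lambda(z+\sigma_0G))$ is three times continuously differentiable, and its third derivative in any direction $a$ satisfies
\[
|\partial_a^3\bar F|\le(4/\sigma_0)^3\,\big((\Lambda a)^\top(\Lambda\Lambda^\top)^+\Lambda a\big)^{3/2},
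\]
where $+$ denotes the pseudoinverse.
\end{lemma}

\begin{proof}
The density $\cos^2(\pi s/2)$, extended by zero, is continuously differentiable. Its score $-\pi\tan(\pi s/2)$ has mean zero and variance $\pi^2$. Let $\varphi$ be the product of these densities, rescaled by $\sigma_0$. Independence and Cauchy--Schwarz give $\|\partial_a\varphi\|_{L^1}\le\pi|a|/\sigma_0$.

The density of $\sigma_0G$ is $\varphi*\varphi*\varphi$, whose third derivative in direction $a$ is $\partial_a\varphi*\partial_a\varphi*\partial_a\varphi$. Hence $|\partial_a^3\bar F|\le(4|a|/\sigma_0)^3$. Since $\bar F$ is constant along the kernel of $\Lambda$, we may replace $a$ by its projection onto the row space of $\Lambda$. That projection has squared norm $(\Lambda a)^\top(\Lambda\Lambda^\top)^+\Lambda a$.
\end{proof}

\subsection{The reduction}

Let $|U|\le R$, let $\mu_y$ be the law of $U$ given $Y=y$, and put $\sigma_0=\sigma/9$. Choose $\tau$, then $\zeta$, then $\gamma$, so that
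\begin{equation}\label{eq:params}
q\tau\Big(\frac{4R}{\sigma_0}\Big)^3\le\delta,\qquad
\zeta\Big(\frac{4q}{\tau^2}\Big)^2\le\frac\delta3,\qquad
\gamma\Big(\frac{4qD^2}{\tau^2}\Big)^2\le\frac\delta3.
\end{equation}
Take an instance from Theorem~\ref{thm:slc}. The feature space is $(\R^m)^{\mc V\times[N]}$, so $K=mN|\mc V|$. Let $\mc H$ be the subspace of vectors $h$ such that
\begin{equation}\label{eq:fold}
\sum_{i\in\pi_{e,w}^{-1}(j)}h_{w,i}=\sum_{i\in\pi_{e,w'}^{-1}(j)}h_{w',i}\qquad\text{for all }e=\{w,w'\}\in\mc E\text{ and }j\in[k].
\end{equation}
The orthogonal projection $\Pi$ onto $\mc H$ is computable in polynomial time. Fix an order on the endpoints of each edge, and sample as follows.
\begin{enumerate}[itemsep=0pt]
\item Draw $Y$ and, independently, a uniform edge $e=(w,w')$. Draw $U_1,\dots,U_k$ independently from $\mu_Y$.
\item With independent standard noise $G$, form the vector in $(\R^m)^k\times(\R^m)^N\times(\R^m)^N$
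\[
Z=(Z^0,Z^w,Z^{w'})=\big((U_1,\dots,U_k),0,0\big)+\sigma_0G.
\]
\item Set $\widetilde X_{w,i}=Z^0_{\pi_{e,w}(i)}+Z^w_i$ and $\widetilde X_{w',i}=Z^{w'}_i$ for $i\in[N]$, and set all other blocks to zero. Output $X=\Pi\widetilde X$ and $Y$.
\end{enumerate}
Only $2N$ blocks of $\widetilde X$ can be nonzero and each is bounded, so $|X|=O(1)$.

\subsection{YES instances}

Let $i(\cdot)$ satisfy all edges. Let $H$ have the block $I_m$ at $(w,i(w))$ for every vertex $w$, and zeros elsewhere. Then $\|H\|_F^2=m|\mc V|\le K$. The rows of $H$ satisfy \eqref{eq:fold}, so $H\Pi=H$. On the edge $e=(w,w')$, with $j=\pi_{e,w}(i(w))$,
\[
HX=H\widetilde X=Z^0_j+Z^w_{i(w)}+Z^{w'}_{i(w')}.
\]
This differs from $U_j$ by at most $9\sigma_0=\sigma$ in each coordinate, and $(Y,U_j)$ has the law of $(Y,U)$. This proves (a).

\subsection{NO instances}

Fix $A$. Since $AX=A\Pi\widetilde X$, we may replace $A$ by $A\Pi$ and assume that its rows lie in $\mc H$. Write $A_{w,i}\in\R^{q\times m}$ for its blocks. For an edge $e=(w,w')$, condition \eqref{eq:fold} allows us to define
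\begin{equation}\label{eq:W}
W_j=\sum_{i\in\pi_{e,w}^{-1}(j)}A_{w,i}=\sum_{i\in\pi_{e,w'}^{-1}(j)}A_{w',i}.
\end{equation}
On this edge $AX=\Lambda Z$, where $\Lambda$ has the blocks $(W_j)_j$, $(A_{w,i})_i$ and $(A_{w',i})_i$. Put $Q=\Lambda\Lambda^\top$ and $\lambda_j=\tr(W_j^\top Q^+W_j)$. Then $\sum_j\lambda_j\le\tr(Q^+Q)\le q$. Call $e$ \emph{revealing} if $\lambda_j\ge\tau^2$ for some $j$.

\paragraph{Edges that are not revealing carry little information}
Fix such an edge, two labels $y,y'$, and a function $F:\R^q\to[0,1]$. We compare $\E[F(AX)\mid Y=y,e]$ with $\E[F(AX)\mid Y=y',e]$ by changing the law of $U_1,\dots,U_k$ from $\mu_y$ to $\mu_{y'}$, one variable at a time.

At step $j$, condition on the other variables and expand the function $\bar F$ of Lemma~\ref{lem:smooth} to second order in $U_j$ around zero. The polynomial part has the same expectation under both laws, because their first two moments agree. The direction $a$ that has $U_j$ in block $j$ and zeros elsewhere satisfies $(\Lambda a)^\top Q^+\Lambda a\le R^2\lambda_j$. So each of the two remainders is at most $\frac16(4R/\sigma_0)^3\lambda_j^{3/2}$. Summing over $j$ and using \eqref{eq:params},
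\begin{equation}\label{eq:lindeberg}
\big|\E[F(AX)\mid Y=y,e]-\E[F(AX)\mid Y=y',e]\big|\le\frac13\Big(\frac{4R}{\sigma_0}\Big)^3q\tau\le\frac\delta3.
\end{equation}

\paragraph{Few edges are revealing}
For each vertex $w$, let $Q_w=\sum_iA_{w,i}A_{w,i}^\top$ and $b_{w,i}=(Q_w^+)^{1/2}A_{w,i}$. These do not depend on an edge, and $\sum_i\|b_{w,i}\|_F^2\le q$. Define the lists
\[
\mc L_w=\{i:\|b_{w,i}\|_F\ge\tau/2\},\qquad \mc M_w=\{i:\|b_{w,i}\|_F\ge\tau/(2D)\},
\]
of sizes at most $4q/\tau^2$ and $4qD^2/\tau^2$. Call an edge $e$ \emph{clean} if $\pi_{e,w}$ is injective on $\mc M_w$ for both of its endpoints $w$. By Theorem~\ref{thm:slc}(ii), a union bound over pairs, and \eqref{eq:params}, at most a $\delta/3$ fraction of the edges are not clean.

Let $e$ be clean and revealing, with $\lambda_j\ge\tau^2$, and let $w$ be either endpoint. For a positive semidefinite matrix $S$ and a vector $z$ in its range, $z^\top S^+z=\sup_a(2a^\top z-a^\top Sa)$. We have $Q\succeq Q_w$, and by \eqref{eq:W} the columns of $W_j$ lie in the range of $Q_w$. Hence
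\[
\tau^2\le\lambda_j\le\tr(W_j^\top Q_w^+W_j)=\Big\|\sum_{i\in\pi_{e,w}^{-1}(j)}b_{w,i}\Big\|_F^2.
\]
The sum has at most $D$ terms. Those outside $\mc M_w$ have total norm less than $\tau/2$, and at most one term belongs to $\mc M_w$. So there is such a term, and it belongs to $\mc L_w$. Thus the lists at both endpoints contain an element that is mapped to the same $j$.

Assign to each vertex $w$ an independent uniform element of $\mc L_w$, or any value if the list is empty. Each clean revealing edge is satisfied with probability at least $(\tau^2/(4q))^2$. In a NO instance, such edges therefore make up at most a $\zeta(4q/\tau^2)^2\le\delta/3$ fraction.

In total, at most a $2\delta/3$ fraction of the edges are revealing. The edge is independent of $Y$, so \eqref{eq:lindeberg} shows that the laws of $AX$ given any two labels are within $\delta$ in total variation. Averaging over the labels proves (b). \qed

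\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}[Matching moments with rare values]\label{lem:repair}
Let $(\mu_y)$ be laws on $\{z\in\R^m:|z|\le R\}$ whose means are within distance $\Delta$ of a point $u$. For every $T\ge1$ there are nonnegative measures $\omega_y$ on $\{T,2T,3T\}^m$, all of the same mass
\[
p\le c_m(\Delta/T+R^2/T^2),
\]
such that the laws $(\mu_y+\omega_y)/(1+p)$ have the same first and second moments. The constant $c_m$ depends only on $m$.
\end{lemma}

\begin{proof}
No nonzero polynomial of degree at most two vanishes on $\mc Z=\{1,2,3\}^m$. So the map from signed weights on $\mc Z$ to their moments of orders zero, one and two is onto. Fix a linear right inverse. Let $u_y$ and $S_y$ be the first and second moments of $\mu_y$, and let $s_y$ be the resulting weights with moments $\big(0,(u-u_y)/T,-S_y/T^2\big)$. Then $|s_y(z)|\le b$ for some common $b=O_m(\Delta/T+R^2/T^2)$.

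Let $\omega_y$ put mass $s_y(z)+b$ at $Tz$. Its total mass is $3^mb$. The measure $\mu_y+\omega_y$ has first moment $u+bT\sum_zz$ and second moment $bT^2\sum_zzz^\top$, and neither depends on $y$.
\end{proof}

\paragraph{The test}
Both parts use Theorem~\ref{thm:hide} with $m=1$ and $\delta=\alpha\eps/16$. Train the learner on the resulting distribution, draw a fresh pair $(X,Y)$ and an independent copy $Y'$ of $Y$, and consider
\[
\mathrm{Adv}=\P(Y\in\what C(X))-\P(Y'\in\what C(X)).
\]
In a NO instance, conditioning on the training data and the random bits gives $\mathrm{Adv}\le\alpha\eps/16$. We will show that the assumed guarantee gives $\mathrm{Adv}\ge\alpha\eps/4$ in a YES instance. A constant number of independent runs then distinguishes the two cases, so $\collapse$.\footnote{The runs can be simulated with finitely many random bits. Given the edge, a rational linear form in $X$ is either constant or has a density bounded exponentially in the size of its description and of the instance. Its leading digits can therefore be sampled with negligible error by drawing $Y$, the $U_j$ and the noise to polynomial precision.}

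\paragraph{Part (a)}
Write $\Psi=\Psi_\kappa(v)$. We have $v<M$ and $1-v/M\le\kappa$, and $\min\{1,v/(1-s)\}=\min\{M,v/(1-s)\}$ for $s<\kappa$. Hence $\kappa\Psi=v\ln(M/v)+M(\kappa-1+v/M)$, which rearranges to
\begin{equation}\label{eq:identity}
\int_v^M\Big(1-\frac vy\Big)dy=M-v-v\ln\frac Mv=\kappa(M-\Psi).
\end{equation}
In particular, $0<M-\Psi\le1$. Let $\eta=\eps/4$ and $a=(1-\eta)\alpha/(M-\Psi)$. Condition \eqref{eq:range} gives $aM\le1$. Let $Y$ have density $a$ on $(0,M]$, with the remaining mass at $0$.

Given $Y=y\le v$, set $U_0=v$. Given $Y=y>v$, set $U_0=y$ with probability $v/y$ and $U_0=0$ otherwise. Then $\E[U_0\mid Y]=v$, and \eqref{eq:identity} gives
\[
\P(U_0<Y)=a\kappa(M-\Psi)=(1-\eta)\beta.
\]
Independently reset $U_0$ to zero with probability $\eta\beta/2$. The conditional mean is now a constant below $v$, and the probability of falling below $Y$ is still at most $\beta$.

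Apply Lemma~\ref{lem:repair} with $\Delta=0$, $R=1$ and $T$ large. The added values are at least $1\ge Y$, and they raise the mean by $O(1/T)$. We obtain a bounded $U\ge0$ with constant first and second conditional moments, $\E U<v$ and $\P(U<Y)\le\beta$. Choose $\sigma>0$ with $\E U+2\sigma\le v$, and apply Theorem~\ref{thm:hide} to $(Y,U+\sigma)$.

In a YES instance, $0\le U\le HX\le U+2\sigma$. So the interval $[0,Hx]$ shows that $\OPT_\beta\le v$, and the learner's guarantee applies. Since $Y'$ is independent of $\what C(X)$ and has density $a$ on $(0,M]$,
\[
\P(Y'\notin\what C(X))\ge a\big(M-\E L_\eff(\what C)\big)\ge a(M-\Psi+\eps)\ge(1-\eta)\alpha(1+\eps)\ge\alpha(1+\eps/2).
\]
As $\P(Y\notin\what C(X))\le\alpha(1+\eps/4)$, we get $\mathrm{Adv}\ge\alpha\eps/4$.

\paragraph{Part (b)}
Let $Y$ be uniform on $[0,1]$. Apply Lemma~\ref{lem:repair} to the point masses $\mu_y$ at $y$, with $\Delta=R=1$ and $T$ so large that $p\le\beta$. The resulting $U$ equals $Y$ with probability at least $1-\beta$. Apply Theorem~\ref{thm:hide} with $\sigma=v/2$ and append a constant feature, which does not affect the NO case.

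In a YES instance, $[Hx-\sigma,Hx+\sigma]$ has length $v$ and miscoverage at most $\beta$. The learner's guarantee gives $\P(Y'\in\what C(X))\le\E L_\eff(\what C)\le1-\alpha-\eps$. Hence $\mathrm{Adv}\ge\eps-\alpha\eps/4\ge\alpha\eps/4$. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

\paragraph{Part (a)}
The function $\breve\ell(\cdot,y)$ is convex and at most $\ell(\cdot,y)$. Minimize the empirical mean of $\breve\ell(Hx_i,y_i)$ to accuracy $\eps/2$, subject to $\|H\|_F\le B$ and $Hx_i\in\mc U$ for all $i$. This is a convex program with a Lipschitz, efficiently computable objective. Call the result $\what H$.

At a test input $x$, let $u$ be the projection of $\what Hx$ onto $\mc U$. Draw the action from a distribution that minimizes $\max_y[\E\,c(a,y)-\breve\ell(u,y)]$, which is a linear program of constant size. This learner has rank $m$, and by \eqref{eq:round} its expected cost on $(x,y)$ is at most $\breve\ell(u,y)$.

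The functions $H\mapsto\breve\ell(\mathrm{proj}_{\mc U}(Hx),y)$ are $O(B)$-Lipschitz and bounded by $O(1+B^2)$ on a ball of radius $B$ in $\R^{mK}$. By a covering argument and Hoeffding's inequality, $\mathrm{poly}(K,B,1/\eps)$ examples make their expected uniform deviation at most $\eps/4$. Every benchmark $H$ is almost surely feasible for the program, so
\[
\E\,c(\what a(X),Y)\le\E\,\breve\ell(HX,Y)+\eps\le\E\,\ell(HX,Y)+\eps.
\]

\paragraph{Part (b)}
Suppose that \eqref{eq:round} fails at $u$. By the minimax theorem for finite games, there are a law for $Y$, which we may take to be rational, and a number $g>0$ such that
\begin{equation}\label{eq:gap}
c^\star:=\min_{a\in\mc A}\E\,c(a,Y)\ge\E\,\breve\ell(u,Y)+4g.
\end{equation}
Let $\eta>0$ be small. For each $y$, choose a finitely supported law on $\mc U$ with mean $u$ and expected loss at most $\breve\ell(u,y)+\eta$. Move each atom to a rational point of the ball given by Assumption~\ref{ass}(ii), and perturb the weights slightly to make them rational. The resulting laws $\mu_y$ are supported in the interior of $\mc U$ and have means within $2\eta$ of $u$. For all small enough $\sigma$,
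\[
\E_{U\sim\mu_y}\sup_{\|z\|_\infty\le\sigma}\ell(U+z,y)\le\breve\ell(u,y)+3\eta.
\]

Let $R$ bound their supports, and apply Lemma~\ref{lem:repair} with $\Delta=2\eta$ and $T\ge\max\{1,R^2/\eta\}$. The added atoms are interior points of $\mc U$ and have total mass $O(\eta/T)$. By Assumption~\ref{ass}(i), the loss near them is $O(T)$. They therefore add $O(\eta)$ to the expected loss, with a constant that does not depend on $\eta$.

Taking $\eta$ and then $\sigma$ small, we obtain a pair $(Y,U)$ that meets the hypotheses of Theorem~\ref{thm:hide}. Moreover, $U+z\in\mc U$ whenever $\|z\|_\infty\le\sigma$, and by \eqref{eq:gap},
\[
\E\sup_{\|z\|_\infty\le\sigma}\ell(U+z,Y)\le c^\star-3g.
\]

Now suppose that $(c,\ell)$ is attainable with rank $q$. Apply Theorem~\ref{thm:hide} with $\delta$ so small that $2\delta\max|c|\le g$, and run the learner with $\eps=g$ and $B=O(\sqrt K)$. In a YES instance, the matrix $H$ is a valid benchmark with loss at most $c^\star-3g$, so the learner's expected cost is at most $c^\star-2g$. In a NO instance, replacing $Y$ by an independent copy changes the expected cost by at most $g$, so that cost is at least $c^\star-g$. A constant number of independent runs distinguishes the two cases. Hence $\collapse$. \qed

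\end{document}
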